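# Randomization Reduces the Oracle Complexity of Quasi-Variational Inequalities with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic growth allows a stochastic quasi-variational inequality (SQVI) to be solved at a linear rate even when its solution set is nonconvex. We ask how many operator evaluations this takes. Let the operator be $L$-Lipschitz with growth constant $\mu$, but not necessarily monotone, and let $\kappa=L/\mu$. Let the projection onto the moving set be $\gamma$-Lipschitz in the decision variable, with $\gamma\kappa$ bounded away from one from below. For large $\kappa$, small $\epsilon/D$ and unrestricted dimension, we prove that the optimal number of samples needed to reduce the distance to the solution set from $D$ to $\epsilon$ is
$$\Theta\Big(\kappa^{4/3}\log\frac D\epsilon+\frac{\nu^2}{\mu^2\epsilon^2}\Big),$$
where $\nu^2$ bounds the variance. With exact evaluations, the optimal number for deterministic methods is $\Theta(\kappa^2\log(D/\epsilon))$. Thus no deterministic extra-gradient scheme improves on the order of the gradient method, while a randomized scheme gains a factor $\kappa^{2/3}$. The gain persists for monotone operators when $\gamma\kappa$ is sufficiently close to one. Projections are not counted in these bounds.

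## 1 Introduction

Let $X\subseteq\mathbb R^n$ be convex and compact, and let $K(x)\subseteq X$ be nonempty, closed and convex for each $x\in X$. We seek $x^*\in K(x^*)$ with
$$\langle F(x^*),y-x^*\rangle\ge0\qquad\forall y\in K(x^*),\tag{SQVI}$$
where $F(x)=\mathbb E[G(x,\xi)]$ is available through samples. When $K$ is constant, this is a variational inequality (VI).

Linear rates for strongly monotone problems were obtained in [15, 13] and, with noise, in [2]. Alizadeh and Jalilzadeh [1] replaced strong monotonicity by quadratic growth (QG), which compares each point only with a nearest solution. They analyzed gradient and extra-gradient methods under the condition
$$\gamma+\sqrt{1-\kappa^{-2}}<1.\tag{1}$$
They assume monotonicity, but their rate proofs do not use it. For retraction parameters in $[0,1]$, as those proofs require, both iteration bounds are at least of order $\kappa^2\log(1/\epsilon)$.

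For VIs with strong monotonicity around a single solution, extrapolation reduces $\kappa^2$ to $\kappa$ [11]. The missing speed-up in [1] could therefore be a weakness of the analysis or a property of the problem class. We show that, under the hypotheses those proofs use, it is a property of the class, and that randomization overcomes part of it.

The closest lower bound is due to Guille-Escuret et al. [8]. They show that gradient descent is optimal among deterministic methods under a restricted secant inequality and an upper error bound. Their class does not require a Lipschitz gradient and their hard instances have a unique solution, so the result does not cover Lipschitz operators. Chewi, Bubeck and Salim [7] separate randomized from deterministic methods for finding stationary points of univariate functions from derivatives.

Our estimator adapts the Poisson midpoint method of Kandasamy and Nagaraj [10] for Langevin dynamics. Randomized midpoints were applied to VIs in [12] to remove discretization bias. We are not aware of an earlier bound below $\kappa^2$ for Lipschitz operators satisfying only QG with a general solution set, even when $K$ is constant.

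### 1.1 Outline of the Paper

Section 2 recalls two motivating models, and Section 3 summarizes the results. Section 4 contains the assumptions. Section 5 analyzes the method, Section 6 states the lower bounds, and Section 7 lists the remaining questions. The lower bounds are proved in the Appendix.

## 2 Applications

**Generalized Nash equilibrium.** Suppose player $i$ minimizes an expected cost $f_i$, convex in its own strategy, over a convex set $K_i(x_{-i})$. The equilibria solve (SQVI) with $F=(\nabla_{x_i}f_i)_i$ and $K=\prod_iK_i$. They often form a continuum, and it need not be convex.

**Saddle points with coupling constraints.** A zero-sum game in which each player's feasible set depends on the other's decision is the case $F=(\nabla_uf,-\nabla_wf)$. This operator is monotone when $f$ is convex-concave.

Our results apply to these models when the assumptions of Section 4 hold. Counting operator samples is appropriate when payoffs come from costly simulation and the constraints are known.

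## 3 Contributions

Put $\delta=1-\gamma^2\kappa^2$. We assume $\delta>0$, the range treated in [15] for strongly monotone problems. Condition (1) implies $\gamma<\kappa^{-2}$, and hence $\delta>1-\kappa^{-2}$.

The table gives our bounds for exact evaluations, large $\kappa$, small $\epsilon/D$ and unrestricted dimension. The common factor $\log(D/\epsilon)$ is omitted.

| Lipschitz operator class | Deterministic | Randomized |
|---|---|---|
| QG, $\delta\ge1/2$ | $\Theta(\kappa^2)$ | $\Theta(\kappa^{4/3})$ |
| QG, any $\delta>0$ | $\Theta(\kappa^2/\delta)$ | $O(\kappa^{4/3}/\delta)$ and $\Omega(\kappa^{4/3})$ |
| QG and monotone, $\delta\le\kappa^{-2}$ | $\Theta(\kappa^2/\delta)$ | $O(\kappa^{4/3}/\delta)$ |
| QG and monotone, $\gamma\kappa\le1/40$ | $O(\kappa)$ | $O(\kappa)$ |

With noise, our randomized method uses $O(\nu^2/(\delta\mu\epsilon)^2)$ additional samples, and this term is optimal. The method allows inexact projections, and its iterates converge almost surely to a single solution. It saves operator evaluations only: it still uses $O(\kappa^2\delta^{-1}\log(D/\epsilon))$ projections.

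The lower bounds need no linear-span assumption. They hold on compact domains, with $K$ known in advance.

## 4 Preliminaries

### 4.1 Notations

The norm is Euclidean, and $\mathcal P_C$ is the projection onto $C$. We write $X^*$ for the solution set and $d(x)=\operatorname{dist}(x,X^*)$. A random point $x\in X$ is an *$\epsilon$-solution* if $\mathbb E[d(x)]\le\epsilon$. We are given $x_0\in X$ and $D>0$ with $d(x_0)\le D$.

### 4.2 Quadratic Growth Property

**Definition 1** ([1]; see also [14]). $F$ has the QG property with constant $\mu>0$ if every $x\in X$ has a nearest point $\bar x\in X^*$ such that
$$\langle F(x)-F(\bar x),x-\bar x\rangle\ge\mu\|x-\bar x\|^2.$$

An extra-gradient step involves two points, and its usual analysis compares both with the same solution. Under QG, the two points may have different nearest solutions. This is the source of the difficulty.

### 4.3 Assumptions and Technical Lemmas

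**Assumption 1.** $X^*\neq\emptyset$, and $F$ is $L$-Lipschitz on $X$ and has the QG property with constant $\mu\in(0,L]$.

**Assumption 2.** An oracle call at $x\in X$ returns $G(x,\xi)$ for a new independent $\xi$, with $\mathbb E[G(x,\xi)]=F(x)$ and $\mathbb E\|G(x,\xi)-F(x)\|^2\le\nu^2$.

**Assumption 3.** For some $\gamma\in[0,1/\kappa)$,
$$\|\mathcal P_{K(x)}[u]-\mathcal P_{K(y)}[u]\|\le\gamma\|x-y\|\qquad\forall x,y\in X,\ u\in\mathbb R^n.$$

The last inequality is stated in [1] for $u\in X$, but is applied there to gradient steps that may leave $X$. We therefore require it for all $u$.

For every $\eta>0$, a point $x$ is a solution exactly when $x=\mathcal P_{K(x)}[x-\eta F(x)]$. In particular, $X^*$ is closed.

**Lemma 1.** *Let $C,C'$ be nonempty compact convex sets with $\|\mathcal P_C[u]-\mathcal P_{C'}[u]\|\le r$ for all $u$.*

*(a) If $w$ is normal to $C$ at $y$ and $w'$ is normal to $C'$ at $y'$, then $\langle y-y',w-w'\rangle\ge-r\|w-w'\|$.*

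*(b) For all $u,u'$, we have $\|\mathcal P_C[u]-\mathcal P_{C'}[u']\|^2\le\|u-u'\|^2+r^2$.*

*Proof.* The function $\varphi_C(u)=\max_{y\in C}\{\langle u,y\rangle-\|y\|^2/2\}$ has gradient $\mathcal P_C$, so $\varphi_C-\varphi_{C'}$ is $r$-Lipschitz. As $t\to\infty$, $\varphi_C(tu)/t$ tends to the support function $s_C(u)$. Hence $s_C-s_{C'}$ is $r$-Lipschitz, and
$$\langle y-y',w-w'\rangle\ge(s_C-s_{C'})(w)-(s_C-s_{C'})(w')\ge-r\|w-w'\|.$$
For (b), let $y,y'$ be the two projections, and put $w=u-y$ and $w'=u'-y'$. By (a),
$$\|u-u'\|^2\ge\|y-y'\|^2-2r\|w-w'\|+\|w-w'\|^2\ge\|y-y'\|^2-r^2.\qquad\square$$

## 5 Proposed Method

Algorithm 1 takes the short retracted gradient steps of [1], but usually reuses a stored operator value. With probability $p$ it refreshes this value and applies a correction of weight $1/p$, as in [10]. The resulting direction is unbiased at the current iterate. Each step can therefore be analyzed using a single nearest solution.

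> **Algorithm 1: inexact Randomized Gradient SQVI (iRG-SQVI)**
>
> **Input:** $x_0\in X$, $\eta>0$, $p\in(0,1]$, $T$, $\{N_k\}$, $\{e_k\}$.
>
> Let $g_0$ be the mean of $N_0$ samples at $x_0$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. With probability $p$, independently of the past, let $g_{k+1}$ be the mean of $N_k$ new samples at $x_k$. Otherwise set $g_{k+1}=g_k$.
> 2. Set $v_k=g_k+(g_{k+1}-g_k)/p$.
> 3. Find $y_k\in X$ with $\|y_k-\mathcal P_{K(x_k)}[x_k-\eta v_k]\|\le e_k$.
> 4. Set $x_{k+1}=(x_k+y_k)/2$.
>
> **Output:** $x_T$.

The choice $p=1$ gives the gradient method.

### 5.1 Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\min\{1,3\kappa^{-2/3}\}\le p\le1$. Put $q=\delta/\kappa^2$ and $D_k=D(1-q/8)^{k/2}$, and choose*
$$\eta=\frac\mu{L^2},\qquad N_k=\max\Big\{1,\Big\lceil\frac{48\eta^2\nu^2}{pqD_k^2}\Big\rceil\Big\},\qquad e_k=\frac{qD_k}4.$$
*Then $\mathbb E[d(x_k)^2]\le2D_k^2$ for all $k$. If the algorithm is run indefinitely, $x_k$ converges almost surely to a point of $X^*$.*

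*Proof.* Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Put $\Delta_k=g_k-F(x_k)$ and $S_k=\mathbb E_k\|x_{k+1}-x_k\|^2$. Let $\theta_k$ be the indicator of a refresh and $w_k$ the error of the new sample mean. Then
$$v_k-F(x_k)=(1-\theta_k/p)\Delta_k+(\theta_k/p)w_k.$$
Thus $\mathbb E_k[v_k]=F(x_k)$, and
$$V_k:=\mathbb E_k\|v_k-F(x_k)\|^2\le\frac{1-p}p\|\Delta_k\|^2+\frac{\nu^2}{pN_k}.\tag{2}$$

Let $\tilde y_k$ be the exact projection in step 3. Since $\bar x_k=\mathcal P_{K(\bar x_k)}[\bar x_k-\eta F(\bar x_k)]$, Lemma 1(b), unbiasedness and Assumption 1 give
$$\mathbb E_k\|\tilde y_k-\bar x_k\|^2\le(1-2\eta\mu+\eta^2L^2+\gamma^2)d(x_k)^2+\eta^2V_k=(1-q)d(x_k)^2+\eta^2V_k.$$
Young's inequality gives $\|y_k-\bar x_k\|^2\le(1+q/2)\|\tilde y_k-\bar x_k\|^2+3e_k^2/q$. Moreover,
$$\|x_{k+1}-\bar x_k\|^2=\tfrac12d(x_k)^2+\tfrac12\|y_k-\bar x_k\|^2-\|x_{k+1}-x_k\|^2.$$
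Combining these three relations,
$$\mathbb E_k[d(x_{k+1})^2]\le(1-q/4)d(x_k)^2+\tfrac34\eta^2V_k+\frac{2e_k^2}q-S_k.\tag{3}$$

Next, $\mathbb E_k\|g_{k+1}-F(x_k)\|^2\le(1-p)\|\Delta_k\|^2+p\nu^2/N_k$. Young's inequality with parameter $p/2$ and Lipschitz continuity yield
$$\mathbb E_k\|\Delta_{k+1}\|^2\le(1-p/2)\|\Delta_k\|^2+\frac{3p\nu^2}{2N_k}+\frac{3L^2}pS_k.\tag{4}$$

As is usual in variance reduction (for example [3]), we add the error of the stored value to the potential. Let
$$\Phi_k=d(x_k)^2+\alpha\|\Delta_k\|^2,\qquad\alpha=3(1-p)\eta^2/p^2.$$
The choice of $p$ ensures $p\ge q$ and
$$\frac{3\alpha L^2}p=\frac{9(1-p)}{\kappa^2p^3}\le1.$$
This inequality determines the exponent. Add $\alpha$ times (4) to (3) and use (2). The coefficient of $S_k$ is nonpositive, and that of $\|\Delta_k\|^2$ is $\alpha(1-p/4)$. Therefore
$$\mathbb E_k[\Phi_{k+1}]\le(1-q/4)\Phi_k+\frac{6\eta^2\nu^2}{pN_k}+\frac{2e_k^2}q\le(1-q/4)\Phi_k+\frac q4D_k^2.$$
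Since $\mathbb E[\Phi_0]\le D^2+\alpha\nu^2/N_0\le2D^2$, induction gives $\mathbb E[\Phi_k]\le2D_k^2$.

Finally, (2) and (3) give $\mathbb E[S_k]\le3D_k^2$. Hence $\sum_k\mathbb E\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges almost surely. By Fatou's lemma, the limit is at distance zero from the closed set $X^*$. $\square$

**Corollary 1 (Oracle complexity).** *In the setting of Theorem 1, let $0<\epsilon\le D/2$. An $\epsilon$-solution is obtained after $T=O(\kappa^2\delta^{-1}\log(D/\epsilon))$ iterations.*

*(i) For $p=\min\{1,3\kappa^{-2/3}\}$, the expected number of samples is*
$$O\Big(\frac{\kappa^{4/3}}\delta\log\frac D\epsilon+\frac{\nu^2}{\delta^2\mu^2\epsilon^2}\Big).$$

*(ii) For $p=1$ and $\nu=0$, the method is deterministic and uses $O(\kappa^2\delta^{-1}\log(D/\epsilon))$ evaluations.*

*Proof.* Take the least $T$ with $2D_T^2\le\epsilon^2$. Then $\sum_{k<T}D_k^{-2}\le16/(q\epsilon^2)$. The expected number of samples is
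$$N_0+p\sum_{k<T}N_k\le1+pT+\frac{816\,\eta^2\nu^2}{q^2\epsilon^2},$$
and $\eta/q=1/(\delta\mu)$. $\square$

### 5.2 Monotone Operators with Weak Coupling

If $F$ is monotone and the set moves slowly, deterministic acceleration is possible. The following regularized version of the outer iteration in [15] shows that the monotone lower bound in Section 6 needs a restriction on $\gamma$.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $F$ is monotone, $\nu=0$ and $\gamma\kappa\le1/40$. For $\epsilon\le D/2$, a deterministic method with exact projections finds an $\epsilon$-solution using $O(\kappa\log(D/\epsilon))$ evaluations.*

*Proof.* Put $\tau=\mu/40\ge\gamma L$. Given $x\in X$, let $y$ solve the VI on $K(x)$ with operator $F+\tau(\cdot-x)$. For every $z\in X^*$, Lemma 1(a) gives
$$\langle F(y)-F(z)+\tau(y-x),y-z\rangle\le\tau\|x-z\|\big(\|y-z\|+\|y-x\|/40\big).$$
Write $d=d(x)$, $s=\|y-\bar x\|$ and $d'=d(y)$.

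For $z=\bar x$, monotonicity gives $s^2-sd\le d(s+(s+d)/40)$. Thus $s\le3d$ and $\|y-x\|\le4d$.

For $z=\bar y$, QG gives $40d'^2-4dd'\le(4d+d')(d'+d/10)$. Thus $d'\le d/3$.

For a $\tau$-strongly monotone, $L'$-Lipschitz VI, the extra-gradient method with step $1/(2L')$ contracts the squared distance to the solution by a factor $1-\Omega(\tau/L')$ per step [16]. Starting from $x$, it therefore finds $x^+$ with $\|x^+-y\|\le\|x-y\|/24\le d/6$ in $O(\kappa)$ evaluations. Then $d(x^+)\le d/2$, and we repeat. $\square$

## 6 Lower Bounds

Fix $L,\mu,\gamma,\nu,D$ and $\epsilon$. A *method* knows these parameters together with $X$, $K$ and $x_0$. It may perform unlimited computation, including projections, but accesses $F$ only through the oracle. It must return an $\epsilon$-solution for every instance, in every dimension, that satisfies Assumptions 1–3 and $d(x_0)\le D$. Its *cost* is its worst-case expected number of oracle calls.

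**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ such that the following hold whenever $\kappa\ge\kappa_0$, $0\le\gamma<1/\kappa$ and $0<\epsilon\le10^{-5}D$.*

*(i) Every method, randomized or not, has cost at least*
$$c_0\Big(\kappa^{4/3}\log\frac D\epsilon+\frac{\nu^2}{\delta^2\mu^2\epsilon^2}\Big).$$
*The first term is already necessary for exact evaluations and $K\equiv X$.*

*(ii) If $\nu=0$, every deterministic method has cost at least $c_0\kappa^2\delta^{-1}\log(D/\epsilon)$.*

*(iii) If $\delta\le\kappa^{-2}$, then (ii) holds even for methods required to solve only instances with monotone $F$.*

Together with Corollary 1 and Proposition 1, this proves the table in Section 3.

The proof is in the Appendix; here is the idea. The solution set is modeled on the graph of a function $y$ with $y'=b-\lambda y$, where $b$ is Lipschitz and $\lambda\approx1/\kappa$. Away from the graph, the oracle reveals only local values of $b$. To locate the graph, a method must in effect integrate $b$ over an interval of length $1/\lambda$ to constant accuracy.

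A bump of width $h$ has integral of order $h^2$, and the interval holds $1/(\lambda h)$ bumps. Against a deterministic method, the bumps can be aligned and placed between the queries. Their total is then $h/\lambda$, which forces $h\approx\lambda$. Against a randomized method, we use orthogonal bumps with random signs. Their squared total is $h^3/\lambda$, which forces $h\approx\lambda^{1/3}$. The resulting numbers of queries are $\lambda^{-2}$ and $\lambda^{-4/3}$.

Bump arguments go back to Bakhvalov [4] and are also used in [7]. We keep the domain compact with a hidden path in the manner of Hirsch, Papadimitriou and Vavasis [9]. The logarithm comes from revealing blocks one at a time, as in chain constructions such as [6]. Part (iii) encodes a nonmonotone problem in a monotone QVI, a device used for PPAD-hardness in [5]. The main work is to verify QG at the true nearest solution throughout these constructions.

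## 7 Conclusion

For Lipschitz operators with quadratic growth and $\gamma\kappa$ bounded away from one from below, the dimension-free oracle complexity has exponent $4/3$ in $\kappa$ for randomized methods and exponent $2$ for deterministic ones. Monotonicity permits deterministic acceleration under weak coupling, but not when $\delta\le\kappa^{-2}$.

We have not determined the optimal dependence of the randomized logarithmic term on $\delta$, the full complexity of the monotone subclass, or the optimal number of projections.

# Appendix

We write $[s]=\min\{1,\max\{0,s\}\}$, and $I$ denotes the set of six signed coordinate vectors of $\mathbb R^3$. The letter $C$ denotes absolute constants. The prefix $\Delta$ denotes the difference of a quantity at two points. A *procedure* is a deterministic rule that chooses each query from the previous answers, whatever those answers are.

## A. A Field with a Hidden Exit

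**Lemma 2.** *Let $N\ge1$ be an integer, $0<\varepsilon\le1$ and $R\ge C_1N^3/\varepsilon$, where $C_1$ is a sufficiently large absolute constant. Put $A=[-R,R]^3$. There are a random nonempty closed set $E\subset A$ and random $\varepsilon$-Lipschitz maps $U:A\to[-1,1]^3$ and $\chi_\iota:A\to[0,1]$, $\iota\in I$, with the following properties.*

*(a) $\max_\iota\chi_\iota(a)=1$. If $\chi_\iota(a)>0$, then $\langle\iota,U(a)\rangle=1$ and $\chi_{-\iota}(a)=0$.*

*(b) If $a\notin E$, then $U(a)$ is a feasible direction of $A$ at $a$.*

*(c) A procedure making $N$ queries to $(U,\chi)$ queries a point within distance $2$ of $E$ with probability at most $1/20$.*

*Proof.* Let $m=100N$. Set $\pi=0$ on $[-m,1]$, draw $\pi(2),\dots,\pi(m)$ independently and uniformly from $[-m/2,m/2]^2$, and interpolate linearly. For $(w,\omega)\in[-m,m]^2\times[-m,m]$, put $r=\|w-\pi(\omega)\|_\infty$ and
$$U^0(w,\omega)=\Big(\max\{[3-r],[1-\omega]\}\,(\pi(\omega)-w),\ \ 2\max\{[2-r],[-\omega]\}-1\Big).$$
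This map is $Cm^2$-Lipschitz. It satisfies $\|U^0\|_\infty\ge1$:

- If $r\le1$, the last coordinate is $1$.
- If $1\le r\le2$, or if $r\ge2$ and $\omega\le0$, the first component has sup-norm $r$.
- If $r\ge2$ and $\omega\ge0$, the last coordinate is $-1$.

The field is a feasible direction of the cube outside $E^0=\{(w,m):\|w-\pi(m)\|_\infty\le2\}$.

Consider a modified run of a procedure querying $U^0$. Its $k$th query is answered correctly if $\omega\le k+1$, and by $(0,0,-1)$ otherwise. In this run, query $k$ depends only on $\pi(1),\dots,\pi(k)$.

The answer can be wrong only if $\omega>k+1$ and $r\le3$. For such $\omega$, the point $\pi(\omega)$ is a convex combination of two uniform points independent of the query, one with weight at least $1/2$. So a wrong answer has probability at most $(12/m)^2$. The query is within distance $1$ of $E^0$ with probability at most $(6/m)^2$. Except with probability $180N/m^2<1/20$, the true run therefore equals the modified run and stays farther than $1$ from $E^0$.

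Let $U(a)$ be $2U^0(ma/R)$ with each coordinate clipped to $[-1,1]$. Put $\chi_\iota(a)=[2\langle\iota,U^0(ma/R)\rangle-1]$ and $E=(R/m)E^0$. For $C_1$ large, these have all the stated properties. $\square$

## B. The Basic Block

Let $\ell\le1/100$ be a small absolute constant, fixed in the proof of Lemma 3. The constants $C$ in this section do not depend on $\ell$. Let $0<\lambda\le B\le\ell$, and take a realization of Lemma 2 with $\varepsilon=\ell\lambda$.

A *profile* is an $\ell$-Lipschitz map $b:\mathbb R\to\mathbb R^M$ with $\|b\|\le B$ and $b(\pm R)=0$, such that $y(t)=\int_0^\infty e^{-\lambda s}b(t-s)\,ds$ satisfies
$$\|y(t)\|\le1,\qquad|\langle y(t),b(t)\rangle|\le\lambda\qquad\text{for all }t.\tag{A1}$$
Note that $y'=b-\lambda y$, so $\|y'\|\le2B$.

Let $Z$ be the ball of radius $2$ about the origin in $(\mathbb R^M)^I$. Write $x=(a,z)\in A\times Z$, and define
$$Y(a)=\big(\chi_\iota(a)\,y(\langle\iota,a\rangle)\big)_{\iota\in I},\qquad\Gamma=\{(a,Y(a)):a\in A\}.$$
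Then $\|Y\|\le\sqrt3$, and $Y$ is $8B$-Lipschitz.

For fixed $x$, the function
$$\phi_\iota(s)=s-\chi_\iota(a)\langle z_\iota,b(s)\rangle$$
has slope at least $1-2\ell$ and fixes every zero of $b$. Let $\sigma_\iota$ be the unique solution of $\phi_\iota(\sigma_\iota)=\langle\iota,a\rangle$. If $\langle\iota,a\rangle$ lies between two zeros of $b$, then $\sigma_\iota$ lies between the same zeros. In particular, $\sigma_\iota\in[-R,R]$. Subtracting the defining equations at two points gives
$$|\Delta\sigma_\iota|\le C(\|\Delta a\|+B\|\Delta z\|).\tag{A2}$$

A *block* is the pair $(\psi,H)$ defined by
$$\begin{aligned}
V(x)&=\big(U(a),\,(\chi_\iota(a)b(\sigma_\iota))_{\iota\in I}\big),\\
\psi(x)&=\max\big\{[2-24\|z-Y(a)\|],\ [2-\operatorname{dist}(a,E)]\big\},\\
H(x)&=\psi(x)\,(0,\lambda Y(a))+(1-\psi(x))\,V(x).
\end{aligned}$$
By (A2), both $\psi$ and $H$ are $C$-Lipschitz and bounded by $C$. The $z$-component of $H$ satisfies
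$$\|H_z\|\le CB,\qquad\|\Delta H_z\|\le C(\|\Delta a\|+B\|\Delta z\|).\tag{A3}$$

**Lemma 3.** *Let $\bar x=(\bar a,Y(\bar a))$ be any nearest point of $\Gamma$ to $x\in A\times Z$, and let $d=\|x-\bar x\|$. Then $\|a-\bar a\|\le8Bd$. If $\psi(x)<1$, then $d\ge1/25$. For every $g\in[0,1]$,*
$$\langle(0,\lambda z)-gH(x),\,x-\bar x\rangle\ge\frac\lambda4d^2-2\lambda(1-g).\tag{A4}$$

*Proof.* Put $\zeta=z-Y(\bar a)$, so that $\|\zeta\|\le4$. Comparing $\bar a$ with $\bar a+t(a-\bar a)$ gives
$$(1-t)^2\|a-\bar a\|^2+(\|\zeta\|+8Bt\|a-\bar a\|)^2\ge\|a-\bar a\|^2+\|\zeta\|^2.$$
Letting $t\downarrow0$, we obtain $\|a-\bar a\|\le8B\|\zeta\|\le1$. Hence
$$d^2\le2\|\zeta\|^2,\qquad\|Y(a)-Y(\bar a)\|\le\|\zeta\|/24.\tag{A5}$$
If $\psi(x)<1$, then $\|z-Y(a)\|>1/24$ and $\operatorname{dist}(a,E)>1$. In that case $d\ge\|\zeta\|\ge1/25$ and $\bar a\notin E$.

We claim that
$$\langle H(x),x-\bar x\rangle\le\lambda\langle Y(\bar a),\zeta\rangle+\frac\lambda2\|\zeta\|^2.\tag{A6}$$
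By (A5), this holds with $(0,\lambda Y(a))$ in place of $H(x)$. It remains to prove it with $V(x)$ in place of $H(x)$ when $\psi(x)<1$.

Write $s_\iota=\langle\iota,\bar a\rangle$ and $\bar\chi_\iota=\chi_\iota(\bar a)$. For a feasible direction $v$ at $\bar a$, the increment $Y(\bar a+tv)-Y(\bar a)$ equals $t(\bar\chi_\iota\langle\iota,v\rangle y'(s_\iota))_\iota$ up to an error of norm at most $\sqrt6\,\ell\lambda t\|v\|+o(t)$. Minimality of $\bar x$ therefore implies
$$\langle a-\bar a,v\rangle+\sum_\iota\bar\chi_\iota\langle\iota,v\rangle\langle\zeta_\iota,y'(s_\iota)\rangle\le10\ell\lambda\|v\|.\tag{A7}$$

We first use (A7) to show that
$$|\sigma_\iota-s_\iota|\le C\lambda\qquad\text{whenever }\bar\chi_\iota>0.\tag{A8}$$
By (A1),
$$\langle\zeta_\iota,y'(s_\iota)\rangle=\langle z_\iota,b(s_\iota)\rangle-\bar\chi_\iota\langle y(s_\iota),b(s_\iota)\rangle-\lambda\langle\zeta_\iota,y(s_\iota)\rangle$$
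differs from $\langle z_\iota,b(s_\iota)\rangle$ by at most $5\lambda$. Take $v=\operatorname{sign}(\sigma_\iota-s_\iota)\,\iota$, which is feasible because $\sigma_\iota\in[-R,R]$. Since $\bar\chi_{-\iota}=0$ and $|\chi_\iota(a)-\bar\chi_\iota|\le\ell\lambda$, (A7) gives
$$\operatorname{sign}(\sigma_\iota-s_\iota)\,\big(\phi_\iota(\sigma_\iota)-\phi_\iota(s_\iota)\big)\le C\lambda.$$
The slope bound on $\phi_\iota$ proves (A8).

Next take $v=U(\bar a)$, which is feasible by Lemma 2(b). Lemma 2(a) gives $\bar\chi_\iota\langle\iota,v\rangle=\bar\chi_\iota$. Substituting $y'=b-\lambda y$ in (A7),
$$\langle a-\bar a,U(\bar a)\rangle+\sum_\iota\bar\chi_\iota\langle\zeta_\iota,b(s_\iota)\rangle\le\lambda\langle Y(\bar a),\zeta\rangle+C\ell\lambda.$$
On the left, replace $b(s_\iota)$ by $b(\sigma_\iota)$, and then $U(\bar a),\bar\chi_\iota$ by $U(a),\chi_\iota(a)$. By (A8) and the Lipschitz bounds, this changes it by at most $C\ell\lambda$. Thus
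$$\langle V(x),x-\bar x\rangle\le\lambda\langle Y(\bar a),\zeta\rangle+C\ell\lambda.$$
Fix $\ell$ so that $C\ell\le1/1250$ for this last constant. Since $\|\zeta\|\ge1/25$, (A6) follows.

By (A6), the left side of (A4) is at least $\lambda\|\zeta\|^2/2$ when $g=1$. When $g=0$, it equals $\lambda\langle\zeta+Y(\bar a),\zeta\rangle\ge\lambda\|\zeta\|^2/2-2\lambda$. Take a convex combination and use (A5). $\square$

## C. Hardness of One Block

We use two sets of parameters.

- **Case R.** $M$ is a sufficiently large multiple of $12$, and
$$N=M/12,\qquad h=(2/\ell)^{1/2}M^{-1/4},\qquad\lambda=\frac1{Mh},\qquad B=\frac{\ell h}2=\lambda\sqrt M.$$
Thus $N=\Theta(\lambda^{-4/3})$.
- **Case D.** $\lambda$ is sufficiently small, and
$$B=\lambda,\qquad N=\lfloor\ell/(16\lambda^2)\rfloor,\qquad M=6N+1.$$
Thus $N=\Theta(\lambda^{-2})$.

In both cases fix $R=O(N^3/\lambda)$ as allowed by Lemma 2, with $R\in h\mathbb Z$ in Case R. The domain $A\times Z$ then depends only on these parameters.

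**Lemma 4.** *Consider procedures making $N$ queries to $(\psi,H)$.*

*(a) In Case R, there is a distribution on blocks such that, for every procedure, $\psi$ vanishes at all queries with probability at least $9/10$.*

*(b) In Case D, for every procedure there is a block for which $\psi$ vanishes at all queries.*

*Proof.* Recall that $\psi(x)=0$ exactly when $\|z-Y(a)\|\ge1/12$ and $\operatorname{dist}(a,E)\ge2$.

(a) Let $\beta$ have period $Mh=1/\lambda$, equal $\ell\min\{t,h-t\}$ on $[0,h]$, and vanish on $[h,Mh]$. Its integral over one period is $1/(2\sqrt M)$. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_M$, independently of the field in Lemma 2, and set $b_k(t)=\varsigma_k\beta(t-kh)$. Summing over periods in the definition of $y$ gives
$$\frac1{4\sqrt M}\le\frac1{2(e-1)\sqrt M}\le\varsigma_ky_k(t)\le\frac e{2(e-1)\sqrt M}\le\frac1{\sqrt M}.$$
At most one coordinate of $b(t)$ is nonzero, so $|\langle y,b\rangle|\le B/\sqrt M=\lambda$. Hence $b$ is a profile.

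Run the procedure with the modified answers $(0,V(x))$. If $\psi$ vanishes at all queries of this run, it coincides with the true run. It therefore suffices to study the modified run.

For fixed signs, the answers can be computed from queries to $(U,\chi)$. By Lemma 2(c), some query is within distance $2$ of $E$ with probability at most $1/20$.

Now fix the field instead. Since $b$ vanishes on $h\mathbb Z$, each $\sigma_\iota$ lies in the same grid interval as $\langle\iota,a\rangle$. An answer thus reads at most six signs, whose indices are determined by the query. When a query $(a,z)$ is chosen, at least $M/2$ signs are unread, and they are conditionally independent and uniform.

Choose $\iota$ with $\chi_\iota(a)=1$. By Hoeffding's inequality, except with probability $e^{-M/16}$, at least $M/8$ indices satisfy $\varsigma_kz_{\iota,k}\le0$. Then
$$\|z-Y(a)\|^2\ge\frac M8\cdot\frac1{16M}>\frac1{144}.$$
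The total failure probability is at most $1/20+Ne^{-M/16}\le1/10$.

(b) Run the procedure with the answers $(0,(U(a),0))$. By Lemma 2(c), we can fix a field for which no query is within distance $2$ of $E$.

Let $Q$ consist of $\pm R$ and all values $\langle\iota,a\rangle$ at the queries, so $|Q|\le8N$. Choose a unit vector $w\in\mathbb R^M$ orthogonal to the $6N$ queried vectors $z_\iota$, and set
$$b(t)=\min\{\lambda,\ \ell\operatorname{dist}(t,Q)\}\,w.$$
We have $\int_{\mathbb R}(\lambda-\|b\|)\le|Q|\lambda^2/\ell\le1/2$. Thus $y(t)$ is a multiple of $w$ with coefficient in $[1/2,1]$, and $b$ is a profile.

At every query, orthogonality gives $\|z-Y(a)\|\ge1/2$, so $\psi=0$. Also $\sigma_\iota=\langle\iota,a\rangle\in Q$, so $H=(U(a),0)$. The answers used are therefore the true answers of this block. $\square$

## D. Chaining the Blocks

Let $0<\epsilon\le10^{-5}$, $J=\lfloor\log_{200}(1/(100\epsilon))\rfloor\ge1$ and $r_j=200^{-j}$. Take $J$ blocks $(\psi_j,H_j)$ with common parameters and graphs $\Gamma_j$. Define
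$$X_0=\prod_{j=1}^Jr_j(A\times Z),\qquad\Gamma_0=\prod_{j=1}^Jr_j\Gamma_j.$$
Then $0\in X_0$ and $\operatorname{dist}(0,\Gamma_0)\le1$. For $x=(x_j)_j\in X_0$ with $x_j=(a_j,z_j)$, define $f=(f_j)_j$ by
$$f_j(x)=(0,\lambda z_j)-r_j\,g_j(x)\,H_j(x_j/r_j),\qquad g_j(x)=\min_{i<j}\psi_i(x_i/r_i),\quad g_1=1.$$
From now on, $a$ and $z$ denote the collected $a$- and $z$-coordinates.

**Lemma 5.** *There is an absolute constant $C_0$ for which the following hold.*

*(a) $f$ is $C_0$-Lipschitz, and $\|\Delta f_z\|\le C_0(\|\Delta a\|+B\|\Delta z\|)$.*

*(b) $f$ vanishes on $\Gamma_0$. For $x\in X_0$ and any nearest point $\bar x\in\Gamma_0$,*
$$\langle f(x),x-\bar x\rangle\ge\frac\lambda8\|x-\bar x\|^2,\qquad\|a-\bar a\|\le8B\|x-\bar x\|.$$
*In particular, $\Gamma_0$ is the solution set of the VI for $f$ on $X_0$.*

*(c) Suppose a method queries $f$ and returns $\hat x\in X_0$ with $\mathbb E[\operatorname{dist}(\hat x,\Gamma_0)]\le\epsilon$ for every choice of blocks. Then, for some choice, it makes at least $NJ/4$ queries in expectation. This holds for all methods in Case R, and for deterministic methods in Case D.*

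*Proof.* (a) We have $|\Delta g_j|^2\le C\sum_{i<j}\|\Delta x_i\|^2/r_i^2$. Since the $r_j$ decrease geometrically, $\sum_jr_j^2|\Delta g_j|^2\le C\|\Delta x\|^2$. Combine this with the bounds on $H$ and with (A3).

(b) On $\Gamma_0$ every $\psi_j$ equals $1$, so $f=0$. Nearest points of a product are found block by block, so Lemma 3 gives the bound on $a-\bar a$. With $d_j=\|x_j-\bar x_j\|$, it also gives
$$\langle f(x),x-\bar x\rangle\ge\frac\lambda4\sum_jd_j^2-2\lambda\sum_jr_j^2(1-g_j).$$
If all $\psi_j$ equal $1$, the last sum vanishes. Otherwise let $i$ be the first index with $\psi_i<1$. Then $g_j=1$ for $j\le i$, and $r_i\le25d_i$. The subtracted term is at most $4\lambda r_i^2/200^2\le\lambda d_i^2/16$. This proves the growth inequality, which in turn shows that no point outside $\Gamma_0$ solves the VI.

(c) Fix the method's random bits. List its queries in order, followed by its output repeated indefinitely. Let $\tau_0=1$, and let $\tau_j$ be the first index at which $\psi_1,\dots,\psi_j$ are all positive, or $\infty$ if there is none.

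Before index $\tau_j$, we have $g_i=0$ for all $i>j$, so the answers depend only on blocks $1,\dots,j$. In particular, blocks $1,\dots,j-1$ determine $\tau_{j-1}$ and the points up to that index. Given these blocks, the continuation from index $\tau_{j-1}$ is a procedure querying block $j$ alone, for as long as $\psi_j=0$. If $\psi_j$ vanishes at its first $N$ queries, then $\tau_j\ge\tau_{j-1}+N$.

By Lemma 3, all $\psi_j$ equal $1$ at any point whose distance from $\Gamma_0$ is less than $r_J/25$. Such a point has index at least $\tau_J$. Note that $r_J/25\ge4\epsilon$.

In Case D, choose the blocks successively by Lemma 4(b). Then $\tau_J\ge1+NJ$, so at least $NJ$ queries precede the output.

In Case R, draw the blocks independently as in Lemma 4(a). Call $j$ *bad* if $\tau_{j-1}<\infty$ and $\tau_j<\tau_{j-1}+N$. Each $j$ is bad with probability at most $1/10$. By Markov's inequality, fewer than $J/2$ indices are bad with probability at least $4/5$, and then $\tau_J\ge1+NJ/2$.

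Now average over the random bits as well. The output is at distance less than $4\epsilon$ from $\Gamma_0$ with probability at least $3/4$. With probability greater than $1/2$ both events occur, and the method makes at least $NJ/2$ queries. $\square$

## E. Proof of Theorem 2

Rescaling the variables and the operator does not change $\gamma$ or $\kappa$. We may therefore take $L=D=1$ and $\mu=1/\kappa$. All instances below have $x_0=0$.

**Step 1: constant constraint sets.** Take $K\equiv X=X_0$ and $F=f/C_0$, with an exact oracle. Assumption 3 holds for every $\gamma$. By Lemma 5, Assumption 1 holds whenever $\lambda\ge8C_0/\kappa$.

In Case R, choose the largest admissible $M$ satisfying this inequality. Then $N=\Omega(\kappa^{4/3})$, and Lemma 5(c) gives the first term in (i). In Case D, choose $\lambda=8C_0/\kappa$. This proves (ii) for $\delta\ge1/4$.

**Step 2: a moving set.** Put $c=\sqrt{1-\gamma^2}$. For a compact convex set $X_0$, let $X=X_0\times(X_0-X_0)$ and
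$$K(u,u')=\big\{\big(u+c^2(v-u),\ c\gamma(v-u)\big):v\in X_0\big\}\subseteq X.$$
This is the fixed set $K_0=\{(c^2v,c\gamma v):v\in X_0\}$ translated by $m(u)=(\gamma^2u,-c\gamma u)$, and $m$ is $\gamma$-Lipschitz. We have
$$\mathcal P_{K_0+m}[w]=w-(\mathrm{Id}-\mathcal P_{K_0})[w-m],$$
and $\mathrm{Id}-\mathcal P_{K_0}$ is nonexpansive. Hence Assumption 3 holds.

A point $(u,u')$ belongs to $K(u,u')$ exactly when $u'=0$. Thus, for $F=(F_1,F_2)$, the solutions of (SQVI) are the points $(u,0)$ such that $u$ solves the VI on $X_0$ with operator
$$u\mapsto cF_1(u,0)+\gamma F_2(u,0).\tag{A9}$$

**Step 3: parts (ii) and (iii) for $\delta\le1/4$.** Use Case D with $\lambda=192C_0\sqrt\delta/\kappa$, so that $N=\Omega(\kappa^2/\delta)$. Put $\rho=\sqrt\delta/8$ and $\tilde f=\rho f/C_0$. This operator is $\rho$-Lipschitz and has growth constant $\rho\lambda/(8C_0)=3\delta\mu$.

Let $W$ be the diagonal matrix with entries $(1-\delta)/2$ on the $a$-coordinates and $1-\delta$ on the $z$-coordinates. With $X$ and $K$ from Step 2, define
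$$F(u,u')=\big(\tilde f(u)+\gamma Wu+cWu',\ \ \mu u'-cWu\big).$$
The operator (A9) equals $c\tilde f$, so $X^*=\Gamma_0\times\{0\}$. Since $\gamma=\mu\sqrt{1-\delta}$,
$$\mu(1-2\delta)\le\gamma(1-\delta)\le\mu.\tag{A10}$$

*Quadratic growth.* Let $\bar x=(\bar u,0)$ be a nearest solution to $x=(u,u')$, and put $e=u-\bar u$. The skew terms cancel. Lemma 5(b) and (A10) give
$$\begin{aligned}
\langle F(x)-F(\bar x),x-\bar x\rangle&=\langle\tilde f(u),e\rangle+\gamma\langle We,e\rangle+\mu\|u'\|^2\\
&\ge\mu\,(3\delta+1-2\delta-32\lambda^2)\|e\|^2+\mu\|u'\|^2.
\end{aligned}$$
For large $\kappa$ we have $32\lambda^2\le\delta$, so QG holds with constant $\mu$.

*Lipschitz continuity.* Consider a pair of corresponding coordinates of $u$ and $u'$ on which $W$ has entry $w$. There, the linear part of $F$ is $w$ times a rotation, plus $\operatorname{diag}(0,\mu-\gamma w)$. By (A10), its norm is at most $1/2+\mu$ on the $a$-coordinates and at most $1-\delta+2\delta\mu$ on the $z$-coordinates.

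Let $s$ and $t$ be the norms of the $a$- and $z$-parts of an increment of $(u,u')$. Use Lemma 5(a), with $B=\lambda$ and $\rho\lambda=24C_0\delta/\kappa$. For large $\kappa$ we obtain
$$\|\Delta F_a\|\le\tfrac34s+\rho t,\qquad\|\Delta F_z\|\le\rho s+(1-\delta/4)t.$$
The symmetric nonnegative matrix of these coefficients has norm at most $1$, because $\rho^2\le\frac14\cdot\frac\delta4$. Hence $F$ is $1$-Lipschitz.

*Monotonicity.* By (A10), $\gamma W\succeq(\mu/4)\,\mathrm{Id}$. Therefore
$$\langle\Delta F,\Delta x\rangle\ge(\mu/4-\rho)\|\Delta u\|^2+\mu\|\Delta u'\|^2.$$
If $\delta\le\kappa^{-2}$, then $\rho\le\mu/8$, and $F$ is monotone.

The sets $X$ and $K(\cdot)$ do not depend on the choice of blocks. A query to $F$ is simulated by one query to $f$, and $d(u,u')\ge\operatorname{dist}(u,\Gamma_0)$. Lemma 5(c) now proves (ii) and (iii).

**Step 4: the noise term.** Let $\nu>0$, and use Step 2 with $X_0=[-1,1]$. Put $\tau=(\mu-\gamma)/(1-\gamma)$, so that $0<\tau\le2\delta\mu$. For $\vartheta\in\{-4\epsilon,4\epsilon\}$, let
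$$F(u,u')=\tau\,(u-\vartheta,\ u')+(1-\tau)\,(\gamma u+cu',\ \gamma u'-cu).$$
This operator is $1$-Lipschitz and strongly monotone with constant $\tau+\gamma(1-\tau)=\mu$. By (A9), the unique solution is $(\vartheta,0)$. The oracle adds $\mathcal N(0,\nu^2)$ noise to the first coordinate.

By Markov's inequality, the first coordinate of an $\epsilon$-solution has the sign of $\vartheta$ with probability at least $3/4$. By data processing, the Kullback–Leibler divergence between the laws of the two transcripts is at least $\frac12\log3$. By the chain rule, it equals $32\tau^2\epsilon^2/\nu^2$ times the expected number of calls under the first instance. That expected number is therefore $\Omega(\nu^2/(\delta\mu\epsilon)^2)$.

The larger of this bound and the bound from Step 1 is at least half their sum, which proves (i). $\square$
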